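# The Sharp Uniqueness Threshold of Unit-Consistent Tensor Completion in Every Format

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor completion algorithm of Nguyen, Truong and Uhlmann learns one latent factor for each $k$-dimensional subtensor of a $D$-dimensional tensor. Its output is known to be unique under a full-support assumption. We determine, to within a factor $1+o(1)$, how many uniformly random observations uniqueness requires. Only $D-k$ is fixed: the order and the side lengths may grow at arbitrary, unrelated rates. Asymptotically, the completion becomes unique once every subtensor of codimension at most $D-k$ has as many observations as it has parameters of its own. Subtensors of intermediate dimension can be the last obstruction, so the threshold can exceed both the parameter count and the coupon-collector bound. For bounded $D$, we also characterize the formats in which uniqueness arrives exactly when the last $k$-dimensional subtensor is first observed.

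## 1 Introduction

A recommender system is unit consistent if rescaling a user's ratings rescales that user's predictions in the same way. The tensor completion algorithm $\mathrm{TCA}(A,k)$ of [1] obtains this property by attaching a positive factor to every $k$-dimensional subtensor. The factors are not unique, so one must ask when the predictions are.

The uniqueness theorem of [1] assumes *full support*: each missing entry is a corner of a box whose other $2^D-1$ corners are observed. This is expensive. After $m$ uniform observations of an $n\times\dots\times n$ tensor, a given entry has such a box with probability at most $n^D(m/n^D)^{2^D-1}$. Full support therefore needs at least of order $n^{D-D/(2^D-1)}$ observations, whatever the value of $k$.

Our main result, Theorem 2, replaces full support by an asymptotically necessary and sufficient condition. Put $r=D-k$, and let the sides be $n_1\ge\dots\ge n_D$. Fixing the first $j$ coordinates splits the tensor into $L_j=n_1\cdots n_j$ subtensors, each with some number $N_j$ of parameters of its own. Define $\lambda_j\ge N_j$ and $m^*$ by
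$$\lambda_j-N_j-N_j\log(\lambda_j/N_j)=\log L_j,\qquad m^*=\max_{0\le j\le r}L_j\lambda_j. \tag{1}$$
With high probability, the completion becomes unique after $(1+o(1))m^*$ observations. The term $j=0$ is the parameter count, the term $j=r$ is the coupon-collector bound, and the terms between them can dominate both. For bounded $D$, Theorem 3 refines this to an exact hitting time.

## 2 Related Works

The journal treatment [2] of TCA also assumes full support. For $r=1$, uniqueness is a question about rank-one completion. With equal sides $n$ and fixed $D$, the rank-one case of Hamaguchi and Tanigawa [3] gives $n\log n+(1+o(1))n\log\log n$ samples. For arbitrary $D$, Gomez-Leos and López [4] prove $O((nD)^2\log n)$ and conjecture $O(nD\log(nD))$. We remove the $\log\log n$ term from the first bound and prove a sharp form of the conjecture.

For $k=1$, the question is a multipartite version of graph connectivity [5] and homological connectivity [6]. Hitting times are known on the simplex [7, 8], and coboundary expansion gives thresholds up to constants on other complexes [9]. For the non-partite analogue of general $k$, Grosu, Person and Szabó [10] locate the threshold within a logarithmic factor. When all sides equal 2, the leading term follows from Abbe, Shpilka and Wigderson [11]. In that format Luh [12] obtains the exact dimension threshold, which is finer than our estimate. These results do not cover arbitrary formats or exhibit the intermediate terms of (1).

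Several ideas below are borrowed.

- We track the set of undetermined entries, as in [7].
- Lemma 2 is a generalized-weight bound of the kind used in [11].
- Lemma 1(c) extends a result of [13] for equal sides and binary coefficients.
- The interpolation in Theorem 1 is in the spirit of Lindeberg's replacement method and the pinning argument of [14].
- Our use of polynomial anti-concentration follows [12].
- The count of connected obstructions in Theorem 3 is a variant of cocycle counting [6, 8].

## 3 Method

### 3.1 Problem Set Up

The *cells* of the tensor form the box $X=\prod_{i=1}^D\{0,\dots,n_i-1\}$, where $n_1\ge\dots\ge n_D\ge2$. Let $1\le r=D-k<D$. Write $[j]=\{1,\dots,j\}$, $n_S=\prod_{i\in S}n_i$, $L_j=n_{[j]}$ and $L=L_r$. The density of a set is denoted by $\mu$. A *subtensor of type $S$* is obtained by fixing the coordinates in $S$. It is itself a box, and its *codimension* is $|S|$.

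Let $J_q(X)$ be the span of the functions that depend on at most $q$ coordinates. For TCA the scalars are real, but any field is allowed except in Proposition 1 and Theorem 2.

For a cell $w$ whose nonzero coordinates form the set $S$, put $\phi_w(x)=\mathbf 1[x_S=w_S]$. These functions form a tensor product of one-variable bases, and those with $|S|\le q$ form a basis of $J_q(X)$. Hence a subtensor $\sigma$ of type $S$, with $|S|\le r$, has
$$N_S:=\dim J_{r-|S|}(\sigma)=\sum_{T\cap S=\emptyset,\ |T|\le r-|S|}\ \prod_{i\in T}(n_i-1)$$
parameters of its own. Put $N_j=N_{[j]}$ and $N=N_0$. The number of subtensors of codimension at most $r$ is
$$\sum_{|S|\le r}n_S\le2^rN. \tag{2}$$

For an observed set $\Omega\subseteq X$, the *kernel* consists of the $f\in J_r(X)$ that vanish on $\Omega$. Let $B(\Omega)$ be the union of their supports.

Cells are drawn independently and uniformly. We compare three numbers of draws:

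- $\tau$, the first at which the kernel is zero;
- $\tau_{\rm loc}$, the first at which every subtensor of every type $S$ with $|S|\le r$ has received at least $N_S$ draws;
- $\tau_{\rm cov}$, the first at which every subtensor of codimension $r$ has received a draw.

Asymptotic statements concern any sequence of formats with $r$ fixed and $N\to\infty$. "With high probability" (whp) means with probability tending to 1. It suffices to prove such a statement along a subsequence of each subsequence, and we do so freely.

In proofs, draws arrive in a Poisson process of rate 1, and $\Omega_t$ is the set drawn by time $t$. As $t\to\infty$, the number of draws is $t+O(\sqrt t)$ in probability. For $\lambda\ge d$, put $I(\lambda,d)=\lambda-d-d\log(\lambda/d)$. Then
$$\Pr(\mathrm{Po}(\lambda)\le d)\le e^{-I(\lambda,d)},\qquad(\sqrt\lambda-\sqrt d)^2\le I(\lambda,d)\le\lambda. \tag{3}$$
Together with $L\log N=L\log L+L\log(N/L)$, this gives
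$$m^*\ge\max\{N,L\log L\},\qquad m^*/L\to\infty,\qquad L\log N\le(1+o(1))m^*. \tag{4}$$

### 3.2 Algorithms

In logarithmic coordinates, TCA finds numbers $z_\sigma$, one for each $k$-dimensional subtensor, such that $\log A+\sum_\sigma z_\sigma\mathbf 1_\sigma$ sums to zero over the observed cells of each such subtensor. It fills a missing cell $x$ with $e^{f(x)}$, where $f=-\sum_\sigma z_\sigma\mathbf 1_\sigma$. The completion is *unique* if it is the same for every valid choice of $z$.

**Proposition 1. Linear Criterion:** *The completion is unique if and only if the real kernel is zero. Moreover, $\tau\ge\tau_{\rm loc}\ge\tau_{\rm cov}$.*

*Proof.* The constraints are the normal equations for fitting $\log A$ on $\Omega$ by a member of $J_r(X)$. Their solutions form a coset of the kernel, which proves the first claim.

If a subtensor $\sigma$ of type $S$ has fewer than $N_S$ draws, some nonzero member of $J_{r-|S|}(\sigma)$ vanishes on them. Its extension by zero lies in the kernel, so $\tau\ge\tau_{\rm loc}$. Finally, $N_S=1$ when $|S|=r$. ∎

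The two inequalities hold over any field, with the same proof.

### 3.3 Theoretical Analyses

We first show that $N$ draws determine almost all parameters. We then apply this inside successively smaller subtensors until no kernel function can remain.

#### 3.3.1 Supports

**Lemma 1. Supports of Latent Scalings:**

*(a) Let $B\subseteq X$, and let $\sigma$ have codimension $j\le r$. There is a set $E\subseteq\sigma$, depending only on $B$ and $\sigma$, such that every $f\in J_r(X)$ supported in $B$ agrees on $\sigma\setminus E$ with a member of $J_{r-j}(\sigma)$. If $B$ has density at most $\beta$ in every subtensor properly containing $\sigma$, then $E$ has density at most $2^r\beta$ in $\sigma$. For $j=0$, $E$ is empty.*

*(b) The support of a nonzero $f\in J_r(X)$ has density at least $2^{-r}$ in some subtensor of codimension at most $r$.*

*(c) For $0\le q\le D$, the support of a nonzero $f\in J_q(X)$ has density at least $1/L_q$. If $q=0$ or $n_q\ge3$, equality forces the support to be a subtensor of codimension $q$.*

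*Proof.* (a) Let $\sigma$ fix the values $x_S$. For an assignment $a$ to the coordinates in $S$, define a function of the remaining coordinates by
$$\partial f(y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x_T,a_{S\setminus T},y). \tag{5}$$
A summand of $f$ that ignores a coordinate of $S$ cancels, so $\partial f\in J_{r-j}(\sigma)$.

Let $E_a$ be the set of $y$ for which some point of (5) with $T\ne S$ lies in $B$. Outside $E_a$ we have $f=\partial f$. For uniform $a$ and $y$, each of these points is uniform in a subtensor properly containing $\sigma$. So a smallest $E_a$ has the required density.

(b) Write $f=\sum g_w\phi_w$, and choose $g_w\ne0$ with the support $S$ of $w$ maximal. For $x=w$ and $a=0$, expression (5) equals $g_w$ for every $y$. One of its $2^{|S|}$ terms is therefore nonzero for at least a $2^{-|S|}$ fraction of the $y$.

(c) Induct on $D$. The cases $q=0$ and $q=D$ are clear. Otherwise, consider the slices $f_a=f(a,\cdot)$, whose differences lie in $J_{q-1}$.

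If one slice vanishes, all slices lie in $J_{q-1}$. The bound follows, and equality requires a single nonzero slice, of minimum support.

If no slice vanishes, the density is at least $1/(n_2\cdots n_{q+1})\ge1/L_q$. Equality requires $n_1=\dots=n_{q+1}=n$, and every slice must have minimum support. When $n\ge3$, the support of $f_a-f_b$ then has density at most $2n^{-q}<n^{1-q}$. Thus all slices are equal, and induction finishes the proof. ∎

#### 3.3.2 Rank Growth

For a space $W$ of functions, let $Z(W)$ be its common zero set.

**Lemma 2. Zero Sets:** *Let $q\ge1$, let $W\subseteq J_q(X)$ be a subspace, and put $K=\sum_{S\ni1,\,|S|\le q}n_S$. Then $\mu(Z(W))\le e^{-\dim W/K}$.*

*Proof.* Assume that $Z=Z(W)$ is nonempty. Extend the field if necessary, and label the values of each coordinate by distinct scalars.

Let $U$ be the set of exponent vectors $u$ such that $x^u|_Z$ is not spanned by the restrictions of lexicographically smaller monomials. The corresponding monomials form a basis of the functions on $Z$, so $|U|=|Z|$. Multiplying a relation by $x_i$ shows that $U$ is downward closed. Each $x_i^{n_i}$ reduces to lower powers, so $U\subseteq X$.

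Let $c_S$ count the vectors of $X\setminus U$ with support exactly $S$. The monomials indexed by $U$ that involve at most $q$ variables lie in $J_q$ and are independent on $Z$. Hence $\dim W\le\sum_{1\le|S|\le q}c_S$. By downward closure, the projection $U_S$ has at most $n_S-c_S$ elements.

Finner's inequality [15] gives $\mu(U)\le\prod_S\mu(U_S)^{p_S}$ whenever $p_S\ge0$ and $\sum_{S\ni i}p_S\le1$ for every $i$. Since $n_1$ is the largest side, we may take $p_S=n_S/K$ for $1\le|S|\le q$. Then
$$\mu(Z)\le\prod_S(1-c_S/n_S)^{n_S/K}\le e^{-\dim W/K}.\qquad∎$$

When a few sides are long, $K$ can be comparable to $N$, and Lemma 2 is too weak. The next lemma removes the first $s$ sides from its cost.

**Lemma 3. Filling Subtensors:** *For $s\ge0$ and $0<\varepsilon<1$ there is $C=C(s,\varepsilon)$ with the following property. Let $D>s$, $q\ge0$, and*
$$K_s(X,q)=\sum_{S\ni s+1,\ |S|\le q}n_S.$$
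*Every subspace $W\subseteq J_q(X)$ has a subspace of codimension at most $CK_s(X,q)$ that vanishes on a union $\Phi$ of subtensors of type $[s]$ with $\mu(Z(W)\setminus\Phi)\le\varepsilon$.*

*Proof.* If $q=0$, take $\Phi=Z(W)$, which is $\emptyset$ or $X$. Otherwise, induct on $s$.

Let $s=0$. If $\mu(Z(W))\le\varepsilon$, take $\Phi=\emptyset$. If not, Lemma 2 gives $\dim W\le K_0(X,q)\log(1/\varepsilon)$, and we take the zero subspace and $\Phi=X$.

For $s\ge1$, let $X'$ be the box obtained by dropping the first coordinate. Let $Z_a\subseteq X'$ be the slice of $Z(W)$ at $x_1=a$, and put $m=\lceil2/\varepsilon\rceil$. Since $p(1-p)^m\le1/m$ on $[0,1]$, a random choice shows that there are $b_1,\dots,b_m$ for which $\mu(Z_a\setminus\bigcup_jZ_{b_j})$ averages at most $\varepsilon/2$ over $a$.

Apply the induction hypothesis, with error $\varepsilon/(4m)$ and constant $C'$, to each of the spaces
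$$\{f(b_j,\cdot):f\in W\}\subseteq J_q(X'),\qquad\{f(a,\cdot)-f(b_j,\cdot):f\in W\}\subseteq J_{q-1}(X').$$
Their zero sets contain $Z_{b_j}$ and $Z_a\cap Z_{b_j}$, respectively. Call the resulting unions $\Phi_j$ and $\Phi_{a,j}$.

Intersect the preimages in $W$ of all the resulting subspaces. The intersection has codimension at most
$$mC'\bigl(K_{s-1}(X',q)+n_1K_{s-1}(X',q-1)\bigr)=mC'K_s(X,q).$$
It vanishes on $\Phi=\bigcup_{a,j}\{a\}\times(\Phi_j\cap\Phi_{a,j})$, and $\mu(Z(W)\setminus\Phi)\le\varepsilon/2+2m\cdot\varepsilon/(4m)=\varepsilon$. ∎

**Theorem 1. Rank Growth:** *For every $\eta>0$ there is $C=C(r,\eta)$ such that, in every format, the expected dimension of the kernel after $N$ draws is at most $\eta N+CL$.*

*Proof.* It suffices to prove that the expectation is $o(N)$ whenever $N/L\to\infty$.

*Step 1: filling is cheap.* Put $K=K_r(X,r)$ and $\omega=\sum_{j>r}n_j/n_{r+1}$. Splitting each $S$ into its parts inside and outside $[r]$ gives $N\le2^r(r+1)\omega^rL$. Hence $\omega\to\infty$.

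In each set $S$ counted by $K$, replace $r+1$ by each $j>r$ outside $S$. Every resulting set arises at most $r$ times, so (2) gives $(\omega-r)K\le r2^rN$. Thus $K=o(N)$.

*Step 2: generic draws.* Call the $L$ subtensors of type $[r]$ *fibres*. Identify each cell with its evaluation functional on $J_r(X)$, and let $V_\Phi$ be the span of a set $\Phi$ of cells.

A *generic draw* chooses a uniform fibre and takes a linear combination of its cells with fresh indeterminate coefficients. We work over the corresponding extension field, which does not change the rank of ordinary draws.

For the span of $i$ ordinary and $j$ generic draws, define:

- $R(i,j)$, its expected dimension;
- $z(i,j)$, the expected fraction of cells it contains;
- $\alpha(i,j)$, the expected fraction of fibres it contains entirely.

Then
$$R(i+1,j)-R(i,j)=1-z(i,j),\qquad R(i,j+1)-R(i,j)=1-\alpha(i,j). \tag{6}$$

Rado's theorem [16] says that the largest dimension spanned by a choice of vectors $v_i\in V_i$, $i\in[m]$, equals
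$$\min_{H\subseteq[m]}\Bigl(\dim\sum_{i\in H}V_i+m-|H|\Bigr).$$
Generic choices attain this dimension.

Cyclic translations of the coordinates preserve $J_r(X)$. Averaging over the translates of a basis consisting of cells therefore gives $\dim V_\Phi\ge\mu(\Phi)N$.

Suppose that fibre $a$ receives $m_a$ of $m\le N$ generic draws. For any union $\Phi$ of fibres, at least $m(1-\mu(\Phi))-\sum_a|m_a-m/L|$ draws lie outside $\Phi$. The last sum has expectation at most $\sqrt{mL}$. Rado's theorem now yields
$$R(0,m)\ge m-\sqrt{NL}. \tag{7}$$

*Step 3: interpolation.* Fix $0<\varepsilon<1$. Let $P$ be the span of $i$ ordinary and $j$ generic draws, and apply Lemma 3 with $s=r$ to its annihilator $W$. We obtain a union $\Phi$ of fibres with
$$\mu(\Phi)\ge\mu(Z(W))-\varepsilon,\qquad\dim(P+V_\Phi)\le\dim P+CK.$$

Make $h=\lceil CK/\varepsilon\rceil=o(N)$ further generic draws. A draw in a fibre of $\Phi$ that is not yet spanned enlarges the intersection of the current span with $P+V_\Phi$. This can happen at most $CK$ times. The total density of such fibres is nonincreasing, so its final expectation is at most $CK/h\le\varepsilon$. Consequently,
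$$z(i,j)\le\alpha(i,j+h)+2\varepsilon.$$
By (6),
$$R(0,m)-R(m,0)=\sum_{i+j=m-1}(z-\alpha)(i,j)\le2\varepsilon m+\sum_{i+j=m-1}\bigl(\alpha(i,j+h)-\alpha(i,j)\bigr).$$

For fixed $i$, the differences on the right are nonnegative, and their sum over all $j$ is at most $h$. So the last sum is at most $h/\varepsilon$ for some integer $m\in[(1-\varepsilon)N,N]$. With (7), this gives $R(N,0)\ge R(m,0)\ge(1-3\varepsilon)N-o(N)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

#### 3.3.3 Descent through Subtensors

**Lemma 4. Additional Draws:** *Let $U$ be a fixed space of functions of dimension at most $d$, and let $E$ be a fixed set with $\mu(E)\le\delta<\beta$. Consider the members of $U$ that vanish on $\Omega_u\setminus E$. The probability that the union of their supports has density at least $\beta$ is at most $\Pr(\mathrm{Po}((\beta-\delta)u)<d)$.*

*Proof.* The union of supports only shrinks. While its density is at least $\beta$, draws that lower the dimension arrive at rate at least $\beta-\delta$. After $d$ such draws, the union is empty. ∎

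**Lemma 5. Robust Saturation:** *For $\varepsilon,\beta\in(0,1)$ there is $\gamma=\gamma(r,\varepsilon,\beta)>0$ with the following property. If $u\ge\max\{(1+\varepsilon)N,L/\gamma\}$, then with probability at least $1-e^{-\gamma u}$, every set $\Omega$ obtained by deleting at most $\gamma u$ of the draws made by time $u$ satisfies $\mu(B(\Omega))\le\beta$.*

*Proof.* First allow no deletions. Put $p=\varepsilon/4$ and $\eta=\beta p/6$, and assume that $u/L$ is sufficiently large. Each of the next three statements fails with probability exponentially small in $u$.

1. At least $N$ draws arrive by time $(1-p)u$, since $(1-p)u\ge N+pu$.
2. The kernel of the first $N$ draws has dimension at most $3\eta u$. Indeed, its mean is at most $2\eta u$ by Theorem 1. Changing one draw changes it by at most 1, so the bounded-differences inequality applies.
3. Given the first two statements, the remaining time $pu$ brings $\mu(B)$ below $\beta$. This is Lemma 4 with $d=\beta pu/2$.

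To allow deletions, discard each draw independently with probability $p$. The survivors form a Poisson sample of duration $(1-p)u\ge(1+\varepsilon/2)N$. By the case just proved, they give $\mu(B)>\beta$ with probability at most $e^{-cu}$, for some $c=c(r,\varepsilon,\beta)>0$.

If deleting some set of at most $\gamma u$ draws violates the conclusion, that entire set is discarded with probability at least $p^{\gamma u}$. Such a set therefore exists with probability at most $p^{-\gamma u}e^{-cu}$. This is at most $e^{-\gamma u}$ for small $\gamma$. ∎

We want to apply Lemma 5 inside a subtensor after deleting the draws in the exceptional set of Lemma 1(a). That set must be independent of those draws. Fresh samples at each codimension would lose the sharp constant, so we instead leave out one region at a time.

Pass to a subsequence with an $s\in\{0,\dots,r\}$ such that $n_1,\dots,n_s\to\infty$, while $n_{s+1}$ is bounded if $s<r$. A type $S$ is *admissible* if $|S|\le r$ when $s=r$, and if $S\subseteq[s]$ when $s<r$. An admissible type is *terminal* if $|S|=s$. We use the same words for subtensors.

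For $s\ge1$, put $\nu=\sqrt{n_s}$ and $\theta=\nu^{-1/(2r)}$. Let $a(S)$ count the $i\in S$ with $n_i<\nu$. Given a time $t$, assign to an admissible $\sigma$ of type $S$ the region
$$R_\sigma=\sigma\times[0,\theta^{a(S)}t].$$
It receives $m_\sigma=\theta^{a(S)}t/n_S$ draws on average. For $s=0$, the only region is $R_X=X\times[0,t]$.

Let $\Omega^\sigma$ be the set given by the draws up to time $t$ outside $R_\sigma$. Let $E_\sigma$ be the set of Lemma 1(a) for $B(\Omega^\sigma)$. Then $E_\sigma$ is independent of the draws in $R_\sigma$. Moreover, every kernel function of $\Omega_t$ agrees on $\sigma\setminus E_\sigma$ with a member of $J_{r-|S|}(\sigma)$.

**Proposition 2. Descent:** *Fix $\varepsilon,\delta\in(0,1)$, and let $t\ge\max\{(1+\varepsilon)N,\varepsilon L\log N\}$. Then whp $B(\Omega_t)$ has density at most $\delta$ in every nonterminal admissible subtensor, and $E_\sigma$ has density at most $\delta$ in every terminal $\sigma$.*

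*Proof.* We may assume $s\ge1$. We first check that Lemma 5 applies in each nonterminal admissible $\rho$, with degree $r-|S|$, where $S$ is the type of $\rho$. Its parameters are $N_S$ and $L_\rho=\max\{n_{S'}/n_S:S'\supseteq S,\ |S'|\le r\}$.

If $a(S)=0$, then $n_SN_S\le(1-1/\nu)^{-r}N$ and $n_SL_\rho\le L$. Since $S$ is nonterminal, we also have $n_S\le L/n_s$.

If $a(S)>0$, then $s=r$, and $S$ contains some $i>r$ with $n_i<\nu$. In any $S'\supseteq S$ of size at most $r$, replacing $i$ by a missing element of $[r]$ multiplies $n_{S'}$ by at least $\nu$. Hence $n_SL_\rho\le L/\nu$ and, by (2), $n_SN_S\le r2^rN/\nu$. Also $\theta^{a(S)}\ge\nu^{-1/2}$.

In both cases we obtain, uniformly in $\rho$ and for large $N$,
$$m_\rho\ge(1+\varepsilon/2)N_S,\qquad m_\rho/L_\rho\ge t/L\to\infty,\qquad m_\rho/\log N\to\infty. \tag{8}$$
The middle bound holds for terminal subtensors too. If $\sigma\subsetneq\rho$ are admissible, then $R_\sigma\subseteq R_\rho$ and $m_\sigma\le\theta m_\rho$.

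Put $\beta_{s-1}=2^{-r}\delta$. Going downwards in $j$, let $\gamma_j$ be the constant of Lemma 5 for $(r-j,\varepsilon/2,\beta_j/2)$, and put $\beta_{j-1}=2^{-r-2}\min\{\gamma_j,\beta_j\}$. By Lemma 5, Chernoff bounds, (8) and (2), whp the following hold for every nonterminal admissible $\rho$, where $j$ is its codimension.

1. The draws in $R_\rho$ satisfy the conclusion of Lemma 5.
2. For each admissible $\sigma\subsetneq\rho$, at most $\gamma_jm_\rho/2$ draws lie in $R_\sigma$.
3. If $E_\rho$ has density at most $\gamma_j/4$ in $\rho$, at most $\gamma_jm_\rho/2$ draws of $R_\rho$ fall in $E_\rho$.

We claim that $B(\Omega^\sigma)$ has density at most $\beta_j$ in $\rho$, for all admissible $\sigma\subsetneq\rho$. Induct on $j$. By the induction hypothesis and Lemma 1(a), the density of $E_\rho$ is at most $\min\{\gamma_j,\beta_j\}/4$. For $j=0$ this set is empty.

A function in $J_r(X)$ that vanishes on $\Omega^\sigma$ also vanishes on $\Omega^\rho$. It therefore agrees on $\rho\setminus E_\rho$ with some $g\in J_{r-j}(\rho)$. This $g$ vanishes on the draws of $R_\rho$ outside $R_\sigma$ and $E_\rho$. By statements 1–3, all such $g$ are supported in one set of density at most $\beta_j/2$. Adding $E_\rho$ to that set proves the claim.

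The proposition follows from the inclusion $B(\Omega_t)\subseteq B(\Omega^\sigma)$ and Lemma 1(a). ∎

#### 3.3.4 Uniqueness

**Theorem 2. Sharp Uniqueness Threshold:** *Fix $r=D-k\ge1$ and $0<\varepsilon<1$. For any sequence of orders $D>r$ and sides $n_1\ge\dots\ge n_D\ge2$ with $N\to\infty$, the number $\tau$ of draws needed for $\mathrm{TCA}(A,k)$ to be unique satisfies, whp,*
$$(1-\varepsilon)m^*\le\tau_{\rm loc}\le\tau\le(1+\varepsilon)m^*.$$

*Proof.* Since $\varepsilon$ is arbitrary, we may work in Poisson time.

*Lower bound.* Let $j$ attain the maximum in (1). By (4), $\lambda_j\to\infty$. At time $(1-\varepsilon)m^*$, the $L_j$ subtensors of type $[j]$ have independent $\mathrm{Po}(\lambda')$ numbers of draws, where $\lambda'=(1-\varepsilon)\lambda_j$. We show that whp one of them has fewer than $N_j$.

If $N_j$ is bounded, then $\lambda_j\sim\log L_j$. Each subtensor is empty with probability $L_j^{-1+\varepsilon+o(1)}$, which suffices.

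If $N_j\to\infty$ and $L_j$ is bounded, then $\lambda_j\sim N_j$ by (3), and the law of large numbers applies.

If both tend to infinity, put $N'=(1-\varepsilon)N_j$. At integers at least $N'$, the likelihood ratio of $\mathrm{Po}(\lambda')$ to $\mathrm{Po}(N')$ is at least $e^{-I(\lambda',N')}=L_j^{-1+\varepsilon}$. Also $\Pr(N'\le\mathrm{Po}(N')<N_j)\to1/2$. Each subtensor thus has fewer than $N_j$ draws with probability at least $L_j^{-1+\varepsilon}/3$, which again suffices.

*Upper bound.* Put $t=(1+\varepsilon)m^*$, and let $\delta$ be a sufficiently small constant. By (4), Proposition 2 applies. We shall prove that whp:

$(\ast)$ For every terminal $\sigma$, no nonzero member of $J_{r-s}(\sigma)$ vanishes on the draws of $R_\sigma$ outside $E_\sigma$.

Given $(\ast)$, every kernel function vanishes on each $\sigma\setminus E_\sigma$. Its support therefore has density at most $\delta$ in every terminal subtensor. In any subtensor of codimension at most $r$, the density is then at most $\delta$ if $s=r$, and at most $\delta n_{s+1}^r$ if $s<r$. For small $\delta$, Lemma 1(b) makes the function zero.

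To prove $(\ast)$, fix $\sigma$ and condition on a value of $E_\sigma$ of density at most $\delta$. We bound the conditional failure probability and take a union bound over $\sigma$.

*Case $s=r$.* The space consists of constants, so one draw suffices. By (8) and (4), the failure probability is at most $e^{-(1-\delta)t/L}=o(1/N)$. Now use (2).

*Case $s<r$.* Put $q=r-s$, $\ell=L/L_s$ and $\lambda=m^*/L_s$. The sides of $\sigma$ are bounded, and so is $\ell$. The region $R_\sigma$ receives $(1+\varepsilon)\lambda$ draws on average, and
$$\lambda\to\infty,\qquad\lambda\ge N_s,\qquad I(\lambda,N_s)\ge\log L_s,\qquad\lambda/\ell\ge\log L_s. \tag{9}$$

For a set $Q$ of coordinates of $\sigma$, let $U_Q\subseteq J_q(\sigma)$ be spanned by the basis functions $\phi_w$ for which the support of $w$ meets $Q$ or has size less than $q$. We claim that there is a constant $v$ such that every $f\in J_q(\sigma)$ outside all the $U_Q$ with $|Q|\le qv$ vanishes on at most a $\delta$ fraction of $\sigma$.

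We use the polynomial Littlewood–Offord theorem [17, Theorem 1.6] in the following form. Suppose that a real multilinear polynomial of fixed degree $q$ has nonzero coefficients on $v'$ pairwise disjoint monomials of degree $q$. Then its probability of vanishing at a uniform Boolean point tends to zero, uniformly, as $v'\to\infty$.

Write $f=\sum g_w\phi_w$. Take a maximal family of $w$ with $g_w\ne0$ whose supports are disjoint and have size $q$. Then $f\in U_Q$ for the union $Q$ of these supports, so the family has more than $v$ members.

Generate a uniform cell by choosing independent uniform cells $y^0,y^1$ and uniform bits $\xi_i$, and taking $y_i=y_i^{\xi_i}$. As a function of $\xi$, $f(y)$ is multilinear of degree at most $q$. For each $w$ in the family, with support $S$, the event that $y^0_S=0$ and $y^1_S=w_S$ has probability at least $n_{s+1}^{-2q}$. These events are independent, and each makes the coefficient of $\prod_{i\in S}\xi_i$ equal to $g_w$. Taking $v$ large proves the claim.

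By Lemma 4 with $\beta=1-\delta$, some function outside all these $U_Q$ survives the draws with probability at most
$$\Pr\bigl(\mathrm{Po}((1+\varepsilon/2)\lambda)<N_s\bigr)\le L_s^{-1}e^{-c\lambda},\qquad c=\varepsilon/2-\log(1+\varepsilon/2)>0.$$
Here we used (3), (9) and the smallness of $\delta$.

Since $\lambda\ge N_s\ge\binom{D-s}{q}$, there are $\lambda^{O(1)}$ spaces $U_Q$, each of dimension $O(D^{q-1})=o(\lambda)$. By Lemma 1(c), a nonzero member has support density at least $1/\ell$. Lemma 4 bounds the probability that any such member survives by
$$\lambda^{O(1)}\exp\bigl(-(1+\varepsilon/2-o(1))\lambda/\ell\bigr)=o(1/L_s).$$
There are $L_s$ terminal subtensors, so $(\ast)$ follows. ∎

#### 3.3.5 Hitting Time

**Theorem 3. Exact Uniqueness Time in Bounded Order:** *Let $D$ be fixed and $n_1\to\infty$. If $n_r\ge3$, then whp $\tau=\tau_{\rm cov}$, and $\tau=L\log L+O(L)$ in probability. If $n_r=2$, then $\Pr(\tau>\tau_{\rm cov})$ stays bounded away from zero.*

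*Proof.* Put $b=2^D$, and let $T$ be the Poisson time of draw $\tau_{\rm cov}$. A union bound gives $\Pr(T>u)\le bLe^{-u/L}$. The disjoint subtensors of type $[r]$ give $\Pr(T\le u)\le(1-e^{-u/L})^L$. Hence $T=L\log L+O(L)$ in probability.

Put $t=\frac34L\log L$, so that whp $t\le T\le2t$. Since $N=O(L)$, Proposition 2 applies at time $t$. Here $s\ge1$.

*Case $s=r$.* Take $\delta=1/(20b)$, and suppose that $f\ne0$ lies in the kernel at time $T$. On each subtensor $\sigma$ of codimension $r$, it equals a constant $g_\sigma$ outside $E_\sigma$.

Möbius inversion and the cancellation in (5) give, for all cells $x$ and $a$,
$$f(x)=\sum_{|S|\le r}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(x_{S'},a_{[D]\setminus S'}).$$
Choose $a$ uniformly. With probability at least $1-b\delta>0$, all terms with $|S'|<r$ vanish and all other terms equal their constants. Therefore $f=\sum_\sigma g_\sigma\mathbf 1_\sigma$. Let $H=\{\sigma:g_\sigma\ne0\}$.

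Call a cell *private* for a family if it lies in exactly one member. Call the family *thin* if at least $9/10$ of the cells of each member are private. Subfamilies of thin families are thin.

The family $H$ is thin. To see this, let $\sigma\in H$ have type $S$, and let $S'\ne S$ be another type of size $r$. Let $\rho\supseteq\sigma$ have type $S\cap S'$. The subtensor of type $S'$ through a uniform cell of $\sigma$ is uniform among those in $\rho$. The support of $f$ fills at least half of each member of $H$, and at most a $\delta$ fraction of $\rho$. So this subtensor belongs to $H$ with probability at most $2\delta$. Summing over $S'$ gives at most $1/10$.

Each member of $H$ contains a cell of $\Omega_T$, and no such cell is private. Take a component of the incidence graph between $H$ and these cells. Its subtensors form a thin family with no private cell in $\Omega_t$. Take a breadth-first spanning tree of the component, rooted at a cell, and delete the leaves that are cells. The root has at least two children, and every other cell has at least one.

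Consider any fixed tree of this shape whose subtensors form a thin family. Its cells are distinct and are not private. So the probability that they all lie in $\Omega_{2t}$, while no private cell lies in $\Omega_t$, is at most the weight
$$\prod_{\text{cells}}\frac{2t}{|X|}\ \prod_{\text{subtensors }\sigma}e^{-0.9t\mu(\sigma)}.$$

We bound the total weight by summing over trees in which only siblings are required to be distinct. Put $y=L^{-0.6}$. By induction on height, the trees hanging from a given subtensor have total weight at most $y$. Indeed, those hanging from a nonroot cell then weigh at most
$$\frac{2t}{|X|}\bigl((1+y)^b-1\bigr)\le\frac{4tby}{|X|}.$$
Those hanging from $\sigma$ consequently weigh at most $e^{-(0.9-4by)t\mu(\sigma)}\le e^{-0.8t/L}=y$. Summing over roots with at least two children gives at most $2t(by)^2=o(1)$. Thus whp no such $f$ exists.

*Case $s<r$ and $n_r\ge3$.* Terminal subtensors have bounded size, so every terminal $E_\sigma$ is empty when $\delta$ is small. We may assume that $w=|X|/L$ is constant.

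A nonzero kernel function at time $T$ restricts to a nonzero member of $J_{r-s}(\sigma)$ on some terminal $\sigma$. The support of this restriction is unobserved, so it is not a subtensor of codimension $r$ in $X$. By Lemma 1(c), it has at least $w+1$ cells.

At time $\frac{2w+1}{2w+2}L\log L$, the probability that some terminal subtensor has $w+1$ unobserved cells is $O(L^{-1/(2w)})$. Whp this time precedes $T$, so the kernel at time $T$ is zero.

*Case $n_r=2$.* Again $s<r$, and we keep the notation $w$. In a terminal $\sigma$, consider the $w$ cells with $x_i=0$ for $s<i<r$ and $x_r\ne x_{r+1}$. They do not form a subtensor, but they are the support of
$$\mathbf 1_\sigma\cdot(x_r-x_{r+1})\prod_{s<i<r}\mathbf 1[x_i=0]\in J_r(X).$$

At time $L\log L$, cells are unobserved independently with probability $L^{-1/w}$. The unobserved part of $\sigma$ is exactly the above set with probability at least $c/L$. It has at least $w$ cells with probability $O(1/L)$.

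There are of order $L$ independent terminal subtensors. With probability bounded below, one of them has exactly this unobserved set and all others have fewer than $w$ unobserved cells. The kernel is then nonzero, although every codimension-$r$ subtensor inside a terminal one has been hit. The remaining codimension-$r$ subtensors have $n_S\le Ln_{r+1}/n_s=o(L)$, so whp they have all been hit as well. ∎

## 4 Consequences for Recommendation Systems

Theorem 3 applies directly to the user–product–feature tensors of [1], however unequal the three sides are.

**Corollary 1. Uniqueness for 3D Tensors:** *Let $D=3$ and $n_1\to\infty$. Whp $\mathrm{TCA}(A,2)$ becomes unique exactly when every user, product and feature has appeared in an observation. If $n_2\ge3$, then whp $\mathrm{TCA}(A,1)$ becomes unique exactly when every user–product, user–feature and product–feature pair has appeared.*

With equal sides, these times are asymptotic to $n\log n$ and $2n^2\log n$. Full support needs at least of order $n^{18/7}$ observations.

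**Corollary 2. Equal Sides and Arbitrary Order:** *Let all sides equal $n\ge2$, and let $nD\to\infty$. Over any field, whp*
$$\tau=(1+o(1))\max\Bigl\{\sum_{j=0}^r\binom Dj(n-1)^j,\ rn^r\log n\Bigr\}.$$
*In particular, the threshold for determining a real rank-one tensor with nonzero entries is $(1+o(1))\max\{D(n-1),\,n\log n\}$.*

*Proof.* By (3), $\lambda_j\le(\sqrt{N_j}+\sqrt{\log L_j})^2$.

If $n\to\infty$, then $L_jN_j\le(1+o(1))N$ and $L_j\log L_j=o(L\log L)$ for $j<r$, while $\lambda_r\sim\log L$. Hence $m^*\sim\max\{N,L\log L\}$. The lower bound and the case $s=r$ of Theorem 2 did not use real scalars.

If $n$ is bounded, apply Lemma 5 with $\beta<1/L$ and then Lemma 1(c). This gives $N\le\tau\le(1+o(1))N$.

For a rank-one tensor, the logarithms of the magnitudes lie in $J_1$ over $\mathbb R$, and the signs lie in $J_1$ over $\mathbb F_2$. The tensor is determined exactly when both kernels vanish. ∎

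This proves the conjectured bound of [4] and improves it to the exact leading term. Unequal sides can behave differently.

**Corollary 3. Many Small Attributes:** *Let $r=2$, and take the format $n\times3\times\dots\times3$ with $D\sim2\log n$. Whp $\tau=(4x+o(1))n\log n$, where $x>1$ solves $x-1-\log x=1/4$.*

*Proof.* Here $N_1=2D-1\sim4\log n$, so $L_1\lambda_1\sim4xn\log n$. The other terms of (1) are $N\sim4n\log n$ and $L_2\lambda_2\sim3n\log n$. ∎

Since $4x\approx7.53$, this threshold exceeds even the sum of the parameter count and the coupon-collector bound. It is set by the user with the fewest ratings.

## 5 Conclusion and Future Work

Under uniform sampling and for fixed $D-k$, counting observations in subtensors determines the uniqueness threshold of TCA to leading order, in every format. In bounded order, one observation in each $k$-dimensional subtensor suffices whp precisely when $n_{D-k}\ge3$. We have not treated growing $D-k$, sampling biased by popularity, or the conditioning of the completion near the threshold.

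## References

[1] T. Nguyen, S. T. Truong, J. Uhlmann. A simple and scalable tensor completion algorithm via latent invariant constraint for recommendation system. arXiv:2206.13355.

[2] T. Nguyen, J. Uhlmann. Tensor completion with provable consistency and fairness guarantees for recommender systems. *ACM Trans. Recomm. Syst.* 1(3), 2023.

[3] H. Hamaguchi, S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

[4] A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

[5] B. Bollobás, A. Thomason. Random graphs of small order. *Ann. Discrete Math.* 28, 1985.

[6] N. Linial, R. Meshulam. Homological connectivity of random 2-complexes. *Combinatorica* 26, 2006.

[7] T. Łuczak, Y. Peled. Integral homology of random simplicial complexes. *Discrete Comput. Geom.* 59, 2018.

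[8] A. Newman, E. Paquette. The integer homology threshold in $Y_d(n,p)$. arXiv:1808.10647.

[9] D. Dotterrer, M. Kahle. Coboundary expanders. arXiv:1012.5316.

[10] C. Grosu, Y. Person, T. Szabó. On the rank of higher inclusion matrices. arXiv:1306.2197.

[11] E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory* 61, 2015.

[12] K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

[13] A. Siddheshwar, L. P. Natarajan, P. Krishnan. Recursive subproduct codes with Reed-Muller-like structure. arXiv:2401.15678.

[14] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, M. Rolvien. The rank of sparse random matrices. *SODA*, 2020.

[15] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[16] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942. For the defect form used here, see J. Oxley, *Matroid Theory*, 2nd ed., §11.2.

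[17] R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing* 12, 2016.
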